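\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\whbeta}{\widehat\beta}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rmd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Minimax Efficiency of Unbiased Estimators\\ of a Reciprocal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moka, Kroese and Juneja showed that an unbiased estimator of $1/\ee Z$, for $Z\ge0$, can have a time variance product arbitrarily close to $\var Z/(\ee Z)^4$ if it is tuned with the exact values of $\ee Z$ and $\ee Z^2$. We determine what can be guaranteed without these values. Suppose it is known only that the variance is finite and that $\ee Z\le\kappa\,\ee\min(Z,c)$ for given $c>0$ and $\kappa\ge1$. We prove that the best multiple of $\var Z/(\ee Z)^4$ that unbiased sequential estimators can guarantee is exactly $(2\kappa-1)^2$. This value is approached by an explicit estimator that is unbiased for every non-negative $Z$ with finite positive mean. In particular, one estimator comes within a factor $1+\varepsilon$ of the limit of Moka et al.\ for all laws obeying a given bound on $\ee Z^2/\ee Z$. We also obtain normal confidence intervals from a single run.
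\end{abstract}

\section{Introduction}
\label{sec:intro}
Unbiased estimators of non-linear functions of a mean can be averaged over processors, or inserted in other algorithms, without creating a systematic error. A basic case is $\beta=1/\mu$, where $\mu=\ee Z\in(0,\infty)$ and iid copies of $Z\ge0$ can be simulated. It arises in regenerative simulation and in inference with unknown normalizing constants. If an estimator $\whbeta$ uses $T$ copies of $Z$, its efficiency is measured by the \emph{time variance product} $\ee T\,\var\,\whbeta$ \citep{GW92}. The benchmark is $\sigma^2/\mu^4$, with $\sigma^2=\var Z$, which is the asymptotic variance constant of the reciprocal of a sample mean.

\citet{MKJ19} studied the estimator of \citet{BCG15}, which samples one term of the series $\beta=w\sum_{j\ge0}(1-w\mu)^j$. Their Theorem~1 takes $w<2\mu/\ee Z^2$ and draws the index from the geometric law with success probability $1-\sqrt{\ee(1-wZ)^2}$. It shows that the time variance product decreases to $\sigma^2/\mu^4$ as $w\searrow0$. This tuning requires $\mu$ and $\ee Z^2$, so each law has its own estimator. When a pilot sample replaces these moments, their Theorem~3 loses a factor of four on average, in the limit and conditionally on the pilot.

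We ask how close a \emph{single} estimator can come to the benchmark over a whole class of laws. For $c>0$ and $1\le\kappa<\infty$, let
\begin{equation}
\label{eqn:class}
\cP(c,\kappa)=\bigl\{\text{laws of }Z\ge0:\ \ee Z^2<\infty,\ \ 0<\ee Z\le\kappa\,\ee\min(Z,c)\bigr\}.
\end{equation}
Thus truncation at $c$ retains at least a fraction $1/\kappa$ of the mean. For $\kappa=1$ these are the laws on $[0,c]$ with positive mean. For $\kappa>1$ the second moment can be arbitrarily large.

Our estimator rests on the following identity. For any level $b>0$ we construct a stopping time $N$, by a rule that does not involve the law of $Z$, such that
\begin{equation}
\label{eqn:identity}
\frac1{\ee Z}=\frac{1-\ee N}{\ee\min(Z,b)}.
\end{equation}
The denominator on the right is the mean of a bounded variable, and such a ratio can be estimated without bias at almost no loss. Our contributions are as follows.
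\begin{itemize}
\item We give an estimator whose time variance product is at most $(1+\varepsilon)(2\kappa-1)^2\sigma^2/\mu^4$ for every law in $\cP(c,\kappa)$. The bound is non-asymptotic and has explicit constants. Outside the class the estimator remains unbiased, and its variance is finite whenever $\sigma^2$ is.
\item We prove that no unbiased estimator improves on $(2\kappa-1)^2$, whatever its form and its budget.
\item We deduce that the limit in Theorem~1 of \citet{MKJ19} can be approached uniformly over all laws with $w<2\mu/\ee Z^2$, knowing only $w$. On the other hand, a known lower bound on $\beta$, which is what their implementation assumes, allows no finite uniform factor.
\item We prove a studentized normal limit under a second moment. The corresponding limit in \citet{MKJ19} is a Laplace law and is proved for bounded $Z$.
\end{itemize}

\emph{Background:} \citet{BGP19} obtain finite variance and finite expected cost by multilevel randomization, assuming more than three moments in the regenerative case. \citet{CCS24} improve the Taylor series estimator and tune it automatically, but point out that their pilot run cannot guarantee a finite variance. The closest work is that of \citet[Section~5.6]{DJKW24}. Under moment conditions, they use coupled Metropolis--Hastings chains to obtain an unbiased estimator of a reciprocal normalizing constant that is asymptotically as efficient as the biased one. This efficiency statement concerns a fixed law and a growing sample size. We are not aware of an earlier determination of the worst-case efficiency over a class with unbounded second moments.

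Several of our tools are classical. Selecting a sample with probability proportional to its denominator makes a ratio unbiased \citep{Lahiri51}. Sampling until the denominator crosses a level was used to reduce bias by \citet{MH82}, and \citet{LMN09} bounded the resulting error through Wald's identity. Our construction of $N$ combines the formula $1/(1+y)=\int_0^\infty e^{-v}e^{-vy}\,\rmd v$ with the standard calculation of the probability that an $M/G/\infty$ queue is empty. The lower bound uses rare large values, as in \citet{BS56} and \citet{JT15}. It strengthens the sequential information inequality of \citet{Wolfowitz47}, taken in an almost everywhere form as in \citet{SW83}.

\emph{Organization of the paper:} Section~\ref{sec:proper} contains the minimax theorem, the estimator with a fixed coefficient, and the lower bound. Section~\ref{sec:impl} selects the coefficient from the data, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:proofs}.

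\section{Properties of the Estimator}
\label{sec:proper}
A \emph{procedure} observes iid copies of $Z$ one at a time, may use independent auxiliary randomness, and returns a real number $\whbeta$ at a stopping time $T$. We say that it has \emph{factor} $F<\infty$ on a class $\cP$ if, under every law in $\cP$,
\[
\ee T<\infty,\qquad \ee\whbeta=\beta,\qquad \ee T\,\var\,\whbeta\le F\,\frac{\sigma^2}{\mu^4}.
\]
Let $F^*(\cP)$ be the infimum of these factors over all procedures, with $\inf\emptyset=\infty$.

\begin{theorem}
\label{thm:main}
For every $c>0$ and $\kappa\ge1$,
\[
F^*\bigl(\cP(c,\kappa)\bigr)=(2\kappa-1)^2 .
\]
The infimum is approached by procedures that are unbiased, and have finite expected cost, under every law on $[0,\infty)$ with $0<\mu<\infty$.
\end{theorem}

\begin{remark}[Comparison with the series estimator]
Fix $w>0$, and let $\cP_w$ consist of the laws with $w<2\mu/\ee Z^2$. These are the laws for which $w$ lies in the range of Theorem~1 of \citet{MKJ19}. Since $(z-c)_+\le z^2/(4c)$, for every $c>1/(2w)$ we have
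\[
\cP(1/w,1)\subset\cP_w\subset\cP\Bigl(c,\frac{2wc}{2wc-1}\Bigr).
\]
Letting $c\to\infty$ gives $F^*(\cP_w)=1$. So for each $\varepsilon>0$, one procedure depending only on $w$ and $\varepsilon$ has time variance product at most $(1+\varepsilon)\sigma^2/\mu^4$ throughout $\cP_w$. This includes arbitrarily rare events and arbitrarily small variances.
\end{remark}

We now construct the estimator. Fix $b>0$ and write
\[
W=\min(Z,b),\qquad V=(Z-b)_+,\qquad m=\ee W,\qquad r=\mu/m\ge1 .
\]
We call $V$ the \emph{excess} of $Z$. The construction has two parts.

\medskip
\noindent\textbf{The correction run.} The input is a copy $Z_0$ with excess $V_0$. Draw a standard exponential variable $v$. Given $v$, let $u_1<u_2<\cdots$ be the points of a Poisson process of rate $v$ on $(0,\infty)$. For $j=1,2,\dots$:
\begin{enumerate}
\item[(a)] If $V_0\le b\,u_j$, stop.
\item[(b)] Draw fresh copies of $Z$, marking each with probability $W/b$, until one is marked.
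\item[(c)] If the excess of the marked copy is greater than $b\,u_j$, stop.
\end{enumerate}
The run ends almost surely, and it draws no copies if $V_0=0$. Let $Z_1',\dots,Z_N'$ be the fresh copies drawn. The output is $N$ together with
\[
\Delta=V_0-\sum_{i=1}^NZ_i'.
\]
Lemma~\ref{lem:run} shows that $\ee N=1-1/r$, which is \eqref{eqn:identity}, and that $\ee\Delta=0$.

\medskip
\noindent\textbf{The accepted block of order $n$.} Draw $Z_1,Z_2,\dots$ until the first time $\tau$ at which $S=W_1+\dots+W_\tau\ge nb$. Then $nb\le S<(n+1)b$. Accept this block with probability $S/((n+1)b)$. If it is rejected, start again with fresh copies.

\medskip
Apply an independent correction run to each $Z_i$ of the accepted block, and call its output $(N_i,\Delta_i)$. For a coefficient $\gamma\ge0$, define
\begin{equation}
\label{eqn:estimator}
\whbeta(\gamma)=\frac1S\sum_{i=1}^\tau\bigl(1-N_i-\gamma\Delta_i\bigr).
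\end{equation}
The cost $T$ counts all copies of $Z$, including those in rejected blocks and in correction runs.

\begin{theorem}
\label{thm:upper}
Fix $b>0$, $n\ge1$ and $\gamma\ge0$, and put $\theta=\gamma\mu$.
\begin{itemize}
\item[(i)] If $0<\mu<\infty$, then $\ee\whbeta(\gamma)=\beta$ and $\ee T\le(n+1)(2r-1)\,b/\mu$.
\item[(ii)] If also $\sigma^2<\infty$, then $\var\,\whbeta(\gamma)<\infty$. If in addition $b>\mu$, then
\[
\ee T\,\var\,\whbeta(\gamma)\le\Bigl(1+\frac1n\Bigr)\bigl(\theta(2r-1)+|1-\theta|\,D\bigr)^2\,\frac{\sigma^2}{\mu^4},
\qquad D=\sqrt{\frac{2r(2r-1)\,b}{b-\mu}}.
\]
\end{itemize}
\end{theorem}

The constant has a simple explanation. A copy and its correction run use $1+\ee N=2-1/r$ draws on average. When $\theta=1$, all these draws contribute equally to the variance. The mean of a summand in \eqref{eqn:estimator}, however, is only $1-\ee N=1/r$. The loss is the square of the quotient of these two numbers, namely $(2r-1)^2$.

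The next theorem shows that this loss cannot be avoided near any bounded law.

\begin{theorem}
\label{thm:lower}
Let $P_0$ be any law on $[0,c]$ with mean $\mu_0>0$, and let $\kappa>1$. Consider the laws $(1-p)P_0+p\,\delta_x$, with $0\le p<1$ and $x>c$, whose mean is at most $\kappa\mu_0$. If a procedure has factor $F$ on this class, then $F\ge(2\kappa-1)^2$.
\end{theorem}

\begin{remark}[A bound on the mean is not enough]
Given $\varepsilon>0$, take $P_0$ to be the point mass at $1/(\kappa\varepsilon)$ and let $\kappa\to\infty$. Theorem~\ref{thm:lower} shows that no procedure has a finite factor on the class of finite-variance laws with $\beta\ge\varepsilon$.
\end{remark}

\begin{remark}[Unknown $\kappa$]
The choice $\gamma=0$ involves no $\kappa$. By Theorem~\ref{thm:upper}, its time variance product is at most
\[
\Bigl(1+\frac1n\Bigr)\frac{b}{b-\mu}\;2r(2r-1)\,\frac{\sigma^2}{\mu^4}
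\]
whenever $b>\mu$. The quotient of $2r(2r-1)$ and $(2r-1)^2$ is at most $2$, and it tends to $1$ as $r\to\infty$.
\end{remark}

\begin{remark}[Sign of the estimator]
If $Z\le b$ almost surely, all correction runs are empty and $\whbeta(\gamma)=\tau/S>0$. For $\kappa>1$, no unbiased procedure on $\cP(c,\kappa)$ is always non-negative, by the argument of \citet{JT15}. Indeed, by \eqref{eqn:change} below, a non-negative output has mean at least $\ee_0[\whbeta(1-p)^T]$ under $(1-p)P_0+p\,\delta_x$, where $\ee_0$ refers to $P_0$. This tends to $1/\mu_0$ as $p\to0$, while $x$ can be chosen to keep $\beta=1/(\kappa\mu_0)$.
\end{remark}

\section{An Implementation}
\label{sec:impl}
The hardest laws in $\cP(c,\kappa)$ have $r$ close to $\kappa$. To have $\theta=1$ when $r=\kappa$, we need $\gamma=1/(\kappa m)$. The truncated mean $m$ is unknown, but a rough estimate suffices, because $\gamma$ multiplies a variable of mean zero.

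Fix an integer $k\ge1$. First generate an accepted block of order $k$, without correction runs. Let $\tau_0$ be its length and $S_0$ its truncated sum. Then compute \eqref{eqn:estimator} from fresh copies, with
\[
n=k^2,\qquad \gamma=\widehat\gamma:=\frac{\tau_0}{\kappa S_0}.
\]
Call the result $\whbeta_k$, and let $T_k$ be its total cost, including the pilot block. From the second stage we also compute
\[
s_k^2=\frac1{S^2}\sum_{i=1}^\tau\bigl(1-N_i-\widehat\gamma\Delta_i-\whbeta_kW_i\bigr)^2 .
\]

\begin{theorem}
\label{thm:impl}
Let $b>0$, $\kappa\ge1$ and $0<\mu<\infty$.
\begin{itemize}
\item[(i)] We have $\ee\whbeta_k=\beta$ and $\ee T_k\le(k^2+k+2)(2r-1)\,b/\mu$. If $\sigma^2<\infty$, then $\var\,\whbeta_k<\infty$.
\item[(ii)] If $b=2\kappa c$, then for every $k\ge1$ and every law in $\cP(c,\kappa)$,
\[
\ee T_k\,\var\,\whbeta_k\le\Bigl(1+\frac6k\Bigr)^2(2\kappa-1)^2\,\frac{\sigma^2}{\mu^4}.
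\]
\item[(iii)] If the estimator is run with $\kappa=1$, then for every fixed law with $\sigma^2<\infty$, bounded or not,
\[
\limsup_{b,k\to\infty}\ \ee T_k\,\var\,\whbeta_k\le\frac{\sigma^2}{\mu^4}.
\]
\item[(iv)] If $0<\sigma^2<\infty$ and $b\ge\mu$, then $(\whbeta_k-\beta)/s_k$ converges in distribution to a standard normal variable as $k\to\infty$.
\end{itemize}
\end{theorem}

Part (iii) uses no prior information on the law, and it removes the factor of four in Theorem~3 of \citet{MKJ19}. By part (iv), $\whbeta_k\pm z_{1-\alpha/2}\,s_k$ is an asymptotic $1-\alpha$ confidence interval, where $z_{1-\alpha/2}$ is the normal quantile.

To illustrate part (ii), suppose that truncation at $c$ is known to remove at most a fraction $\eta$ of the mean. Then $\kappa=1/(1-\eta)$, and the minimax factor is $\bigl((1+\eta)/(1-\eta)\bigr)^2$. This is about $1.22$ for $\eta=0.05$ and equals $9$ for $\eta=1/2$, however large the variance may be.

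\section{Conclusion}
\label{sec:conc}
We determined the best uniform bound on the time variance product of unbiased estimators of $1/\ee Z$ over $\cP(c,\kappa)$. It is $(2\kappa-1)^2$ times the limit that \citet{MKJ19} obtain with known moments, so it depends only on the share of the mean that may lie above the truncation level. Theorem~\ref{thm:lower} gives the same lower bound when all that is known is $\mu\in[a,\kappa a]$. We do not know whether it is sharp for that class.

\appendix
\section{Appendix}
\label{sec:proofs}
We write $\|\cdot\|$ for the $L^2$ norm. We use Wald's identities in the following form; see \citet{Gut09}. Let $X_1,X_2,\dots$ be iid, integrable and adapted to a filtration, with each $X_i$ independent of the past, and let $\nu$ be a stopping time with $\ee\nu<\infty$. Then $\ee\sum_{i\le\nu}X_i=\ee\nu\,\ee X_1$. If $\ee X_1=0$ and $\ee X_1^2<\infty$, then also $\ee(\sum_{i\le\nu}X_i)^2=\ee\nu\,\ee X_1^2$.

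\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}
\label{lem:run}
Let $0<\mu<\infty$, and apply a correction run to a copy of $Z$. Then
\[
\ee N=1-\frac1r=\beta\,\ee V,\qquad \ee\Delta=0 .
\]
If $\sigma^2<\infty$, then $\ee N^2\le2\beta^2\,\ee[ZV]$.
\end{lemma}

\begin{proof}
If $r=1$, then $V=N=\Delta=0$ almost surely, so assume $r>1$. A copy is marked with probability $m/b$, and a copy with positive excess is always marked. Let $\xi$ have the law of $V/b$ given that the copy is marked. For every $h\ge0$ with $h(0)=0$,
\begin{equation}
\label{eqn:xi}
\ee\,h(V/b)=\frac mb\,\ee\,h(\xi).
\end{equation}
In particular, $\ee\xi=\ee V/m=r-1$ and $\ee\xi^2=\ee V^2/(bm)$. Put
\[
\Lambda(u)=\pp(\xi>u),\qquad \varphi(u)=\int_0^u\Lambda(t)\,\rmd t .
\]
The function $\varphi$ is concave and increases from $0$ to $r-1$.

Consider a run whose input excess is $b\xi_0$, where $\xi_0$ is a copy of $\xi$. Let $J$ be the number of times that step (b) is performed. The $j$th performance draws $G_j$ copies and ends with excess $b\xi_j$. The $G_j$ are geometric, with mean $b/m$ and variance at most $(b/m)^2$, and the $\xi_j$ are copies of $\xi$. All these variables are independent, so $J$ is independent of $(G_j)$. A zero excess gives an empty run, and therefore \eqref{eqn:xi} yields
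\begin{equation}
\label{eqn:NJ}
\ee N=\frac mb\,\ee\sum_{j\le J}G_j=\ee J,\qquad
\ee N^2=\frac mb\,\ee\Bigl(\sum_{j\le J}G_j\Bigr)^2\le\frac bm\,\ee[J(J+1)].
\end{equation}

By construction,
\[
\{J\ge j\}=\{u_j<\xi_0\}\cap\{\xi_i\le u_i\text{ for }1\le i<j\}.
\]
Given $v$, the pairs $(u_i,\xi_i)$ form a Poisson process. Among the pairs with $u_i<u$, the numbers with $\xi_i>u_i$ and with $\xi_i\le u_i$ are independent Poisson variables with means $v\varphi(u)$ and $v(u-\varphi(u))$. The Mecke formula \citep[Theorem~4.1]{LP17} evaluates an expected sum over the points of a Poisson process by inserting an extra point and integrating against the intensity. Here it gives
\begin{align*}
\ee[J\mid v]&=\int_0^\infty v\Lambda(u)\,e^{-v\varphi(u)}\,\rmd u,\\
\ee\Bigl[\sum_{j\le J}j\Bigm| v\Bigr]&=\int_0^\infty v\Lambda(u)\,e^{-v\varphi(u)}\bigl(1+v(u-\varphi(u))\bigr)\,\rmd u .
\end{align*}
We have $\ee[ve^{-v\varphi}]=(1+\varphi)^{-2}$ and $\ee[v^2e^{-v\varphi}]=2(1+\varphi)^{-3}$. Since $\Lambda\,\rmd u=\rmd\varphi$,
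\begin{equation}
\label{eqn:ints}
\int_0^\infty\frac{\Lambda\,\rmd u}{(1+\varphi)^2}=\frac{r-1}r,\qquad
\int_0^\infty\frac{2\varphi\Lambda\,\rmd u}{(1+\varphi)^3}=\frac{(r-1)^2}{r^2}.
\end{equation}
Hence $\ee N=\ee J=1-1/r=\beta\,\ee V$. As $N$ is a stopping time for the fresh copies, Wald's identity gives $\ee\Delta=\ee V-\mu\,\ee N=0$. The same formulas give
\begin{equation}
\label{eqn:J2}
\tfrac12\,\ee[J(J+1)]=\frac{r-1}{r^2}+\int_0^\infty\frac{2u\Lambda(u)}{(1+\varphi(u))^3}\,\rmd u .
\end{equation}

To bound the last integral, use the measure $\omega(\rmd u)=2\varphi\Lambda\,\rmd u$, whose total mass is $(r-1)^2$. By concavity $u/\varphi(u)$ is non-decreasing, while $(1+\varphi(u))^{-3}$ is non-increasing. Chebyshev's inequality for oppositely ordered functions and \eqref{eqn:ints} give
\[
\int\frac u\varphi\,\frac{\rmd\omega}{(1+\varphi)^3}
\le\frac1{(r-1)^2}\int\frac u\varphi\,\rmd\omega\int\frac{\rmd\omega}{(1+\varphi)^3}
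=\frac{\ee\xi^2}{r^2}.
\]
Combining this with \eqref{eqn:NJ} and \eqref{eqn:J2},
\[
\ee N^2\le\frac{2b}{m}\,\frac{\ee\xi+\ee\xi^2}{r^2}=2\beta^2\bigl(b\,\ee V+\ee V^2\bigr)=2\beta^2\,\ee[ZV].\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:block}
Attach to each $Z_i$ of an accepted block of order $n$ a variable $Y_i$, drawn independently from a fixed conditional law of $Y$ given $Z$. Suppose that $\ee|Y|<\infty$, and put $a=\ee Y/m$ and $R=S^{-1}\sum_{i\le\tau}Y_i$. Then
\[
\ee R=a,\qquad \var R\le\frac{\|Y-aW\|^2}{nbm}.
\]
The expected number of copies in all blocks, accepted or rejected, is $(n+1)b/m$.
\end{lemma}

\begin{proof}
Let $\ee^\circ$ refer to one block before the acceptance step, with the $Y_i$ attached. Then $\ee^\circ\tau<\infty$ and $\ee^\circ S=m\,\ee^\circ\tau$. The accepted block has density $S/\ee^\circ S$ with respect to this law. By Wald's identities and $S\ge nb$,
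\[
\ee R=\frac{\ee^\circ\sum_{i\le\tau}Y_i}{m\,\ee^\circ\tau}=a,\qquad
\var R=\frac{\ee^\circ\bigl[S^{-1}\bigl(\sum_{i\le\tau}(Y_i-aW_i)\bigr)^2\bigr]}{m\,\ee^\circ\tau}\le\frac{\|Y-aW\|^2}{nbm}.
\]
The number of blocks is a stopping time with mean $(n+1)b/\ee^\circ S$. Multiplying by $\ee^\circ\tau$ gives the last claim.
\end{proof}

We now prove the theorem. Take $Y=1-N-\gamma\Delta$. Lemma~\ref{lem:run} gives $\ee Y=1/r=\beta m$, so $\ee\whbeta(\gamma)=\beta$ by Lemma~\ref{lem:block}. Applying Lemma~\ref{lem:block} with $Y=N$ and using $S\le(n+1)b$, we see that the correction runs have expected total length at most $(n+1)b\,\ee N/m$. Thus
\[
\ee T\le(n+1)\frac bm\Bigl(2-\frac1r\Bigr)=(n+1)(2r-1)\frac b\mu,
\]
which proves (i).

For (ii), consider a copy $Z$ and its correction run, and define the centered variables
\[
C=1-N-\beta W,\qquad L=C-\beta\Delta=(1-\beta Z)-\sum_{i=1}^N(1-\beta Z_i').
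\]
Then $1-N-\gamma\Delta-\beta W=C-\gamma\Delta=(1-\theta)C+\theta L$, and Lemma~\ref{lem:block} gives
\begin{equation}
\label{eqn:var}
\var\,\whbeta(\gamma)\le\frac r{nb\mu}\,\|(1-\theta)C+\theta L\|^2 .
\end{equation}
Wald's identities, applied conditionally on $Z$, give
\[
\|L\|^2=\beta^2\sigma^2(1+\ee N)=\beta^2\sigma^2(2-1/r).
\]
Both $N$ and $V$ vanish unless $W=b$. Hence $\cov(W,V)=(b-m)\,\ee V\ge0$ and $\cov(W,N)=(b-m)\,\ee N=\beta\,\cov(W,V)$. By Lemma~\ref{lem:run},
\[
\|C\|^2=\var(\beta W+N)\le\beta^2\bigl(\var W+2\,\cov(W,V)+2\,\ee[ZV]\bigr).
\]
In particular, the right side of \eqref{eqn:var} is finite.

Suppose now that $b>\mu$, and put $\lambda=b/(b-\mu)\ge1$. On $\{V>0\}$ we have $Z\le\lambda(Z-\mu)$, so
\[
\ee[ZV]\le\lambda\,\cov(Z,V)=\lambda\bigl(\cov(W,V)+\var V\bigr).
\]
Since $\sigma^2=\var W+2\,\cov(W,V)+\var V$ and all three terms are non-negative, $\|C\|^2\le2\lambda\beta^2\sigma^2$. We have shown that
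\begin{equation}
\label{eqn:norms}
\sqrt{r(2r-1)}\,\|L\|=(2r-1)\,\beta\sigma,\qquad \sqrt{r(2r-1)}\,\|C\|\le D\,\beta\sigma .
\end{equation}
Multiplying \eqref{eqn:var} by the bound on $\ee T$ gives
\[
\ee T\,\var\,\whbeta(\gamma)\le\Bigl(1+\frac1n\Bigr)\beta^2\,r(2r-1)\,\|(1-\theta)C+\theta L\|^2 .
\]
Part (ii) follows from the triangle inequality and \eqref{eqn:norms}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $P_0$ be a law on $[0,x)$ with mean $\mu_0>0$ and variance $\sigma_0^2$, and let $P_p=(1-p)P_0+p\,\delta_x$. A subscript $p$ refers to this law, and a prime denotes the derivative in $p$. We have
\[
\mu_p=\mu_0+p(x-\mu_0),\qquad \sigma_p^2=(1-p)\sigma_0^2+p(1-p)(x-\mu_0)^2,\qquad \beta_p'=-(x-\mu_0)\beta_p^2 .
\]
Let $K$ be the number of the $T$ observations that equal $x$, and let $A=\{K\ge1\}$. Splitting according to the value of $T$ shows that, for every $P_0$-integrable statistic $H$ of the stopped run,
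\begin{equation}
\label{eqn:change}
\ee_p[H\,\mathbf 1_{A^c}]=\ee_0[H(1-p)^T].
\end{equation}
Define
\[
\pi(p)=\pp_p(A)=1-\ee_0(1-p)^T,\qquad d(p)=\ee_0\bigl[(\whbeta-\beta_p)(1-p)^T\bigr].
\]
If $\ee_p\whbeta=\beta_p$, then \eqref{eqn:change} gives $\cov_p(\whbeta,\mathbf 1_A)=-d(p)$.

The information inequality compares $\whbeta$ with the score. We also compare it with the reflection of the score in the line spanned by $\mathbf 1_A-\pi(p)$.

\begin{lemma}
\label{lem:info}
Let $I\subset(0,1)$ be a compact interval of positive length. Suppose that a procedure has a finite factor on $\{P_0\}\cup\{P_p:p\in I\}$, and that $d>0$ on $I$. Then, for almost every $p\in I$,
\[
\ee_pT\,\var_p\,\whbeta\ \ge\ p(1-p)\max\biggl\{(\beta_p')^2,\ \Bigl(\frac{2\pi'(p)\,d(p)}{\pi(p)(1-\pi(p))}+\beta_p'\Bigr)^2\biggr\}.
\]
\end{lemma}

\begin{proof}
The probability $q=\pp(T\ge1)$ does not depend on the law of $Z$. It is positive, since otherwise $\ee\whbeta$ would not depend on the law either. Hence $0<\pi(p)<1$ and $\ee_pT\ge q$. The time variance product is bounded on $I$, so $\var_p\,\whbeta$ is bounded on $I$. Moreover $\var_p\,\whbeta\ge d(p)^2$, and $d$ is continuous and positive on $I$. Therefore $\ee_pT$ is bounded on $I$ as well.

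Let $M=K-pT$. By Wald's identities, $\ee_pM=0$ and $\ee_pM^2=p(1-p)\,\ee_pT$. It follows that $\ee_p|\whbeta M|$ is bounded on $I$. For all $0\le j\le i$,
\[
\ee_p\bigl[\whbeta\,\mathbf 1_{\{T=i,\,K=j\}}\bigr]=a_{ij}\,p^j(1-p)^{i-j},
\]
where $a_{ij}$ does not depend on $p$. Thus, for every integer $\ell$,
\[
\frac{\rmd}{\rmd p}\,\ee_p\bigl[\whbeta\,\mathbf 1_{\{T\le\ell\}}\bigr]=\frac{\ee_p[\whbeta M\,\mathbf 1_{\{T\le\ell\}}]}{p(1-p)}.
\]
Integrate over a subinterval of $I$ and let $\ell\to\infty$. By dominated convergence, $\beta_p$ is an indefinite integral of $\ee_p[\whbeta M]/(p(1-p))$. So for almost every $p\in I$,
\[
\ee_p[\whbeta M]=p(1-p)\,\beta_p'.
\]
Fix such a $p$. The Cauchy--Schwarz inequality gives the first bound.

On $A^c$ we have $M=-pT$. By \eqref{eqn:change},
\[
\ee_p[\mathbf 1_AM]=-\ee_p[\mathbf 1_{A^c}M]=p\,\ee_0[T(1-p)^T]=p(1-p)\,\pi'(p).
\]
Define
\[
\widetilde M=g\,\bigl(\mathbf 1_A-\pi(p)\bigr)-M,\qquad g=\frac{2p(1-p)\,\pi'(p)}{\pi(p)(1-\pi(p))}.
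\]
Then $\ee_p\widetilde M=0$ and
\begin{align*}
\ee_p\widetilde M^2&=g^2\pi(p)(1-\pi(p))-2g\,p(1-p)\pi'(p)+\ee_pM^2=p(1-p)\,\ee_pT,\\
\ee_p[\whbeta\widetilde M]&=-g\,d(p)-p(1-p)\,\beta_p'.
\end{align*}
The Cauchy--Schwarz inequality now gives the second bound.
\end{proof}

To prove the theorem, fix $1<\rho<\kappa$. For large $x$, let
\[
I_x=\{p:\ \rho\mu_0\le\mu_p\le\kappa\mu_0\}=\Bigl[\frac{(\rho-1)\mu_0}{x-\mu_0},\ \frac{(\kappa-1)\mu_0}{x-\mu_0}\Bigr].
\]
All limits below are taken as $x\to\infty$ and are uniform in $p\in I_x$. In particular, $p\to0$.

The law of $(T,\whbeta)$ under $P_0$ does not depend on $x$, and $0<\ee_0T<\infty$. By dominated convergence,
\[
\frac{\pi(p)}p\to\ee_0T,\qquad \pi'(p)\to\ee_0T,\qquad d(p)=\frac1{\mu_0}-\beta_p+o(1).
\]
The difference $1/\mu_0-\beta_p=p(x-\mu_0)\beta_p/\mu_0$ is at least $(1-1/\rho)/\mu_0$. Hence $d>0$ on $I_x$ for large $x$, and
\[
\frac{2\pi'(p)\,d(p)}{\pi(p)(1-\pi(p))}+\beta_p'=(x-\mu_0)\,\beta_p^2\,\Bigl(\frac{2\mu_p}{\mu_0}-1+o(1)\Bigr).
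\]
Also $p(x-\mu_0)^2\to\infty$, so $\sigma_p^2=(1+o(1))\,p(1-p)(x-\mu_0)^2$. For each large $x$, choose $p\in I_x$ at which Lemma~\ref{lem:info} applies. Then
\[
F\ge\frac{\ee_pT\,\var_p\,\whbeta}{\sigma_p^2\,\beta_p^4}\ge\Bigl(\frac{2\mu_p}{\mu_0}-1\Bigr)^2+o(1)\ge(2\rho-1)^2+o(1).
\]
Let $x\to\infty$ and then $\rho\nearrow\kappa$.\qed

\subsection{Proof of Theorem~\ref{thm:impl}}
Apply Lemma~\ref{lem:block} to the pilot block with $Y=1$. Since $\var W\le bm$, the ratio $\tau_0/S_0$ has mean $1/m$ and variance at most $1/(km^2)$. Thus $\Theta=\widehat\gamma\mu$ satisfies
\begin{equation}
\label{eqn:Theta}
\ee\Theta=\theta:=r/\kappa,\qquad \var\,\Theta\le\theta^2/k .
\end{equation}
The expected cost of the pilot is $(k+1)b/m\le(k+1)(2r-1)b/\mu$. Adding the bound of Theorem~\ref{thm:upper}(i) gives the stated bound on $\ee T_k$.

By Lemma~\ref{lem:block},
\[
\ee\bigl[|\whbeta_k|\bigm|\widehat\gamma\bigr]\le\bigl(1+\ee N+\widehat\gamma\,\ee|\Delta|\bigr)/m,
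\]
so $\whbeta_k$ is integrable. Its conditional mean given $\widehat\gamma$ is $\beta$. Hence it is unbiased, and its variance is the mean of its conditional variance. If $\sigma^2<\infty$, averaging \eqref{eqn:var} over $\Theta$ gives
\[
\var\,\whbeta_k\le\frac r{k^2b\mu}\Bigl(\|(1-\theta)C+\theta L\|^2+\var\,\Theta\;\|L-C\|^2\Bigr)<\infty .
\]
This proves (i). If $b>\mu$, then \eqref{eqn:norms}, \eqref{eqn:Theta} and $(k^2+k+2)/k^2\le1+3/k$ yield
\begin{equation}
\label{eqn:general}
\ee T_k\,\var\,\whbeta_k\le\Bigl(1+\frac3k\Bigr)\Bigl[\bigl(\theta(2r-1)+|1-\theta|D\bigr)^2+\frac{\theta^2}k\,(2r-1+D)^2\Bigr]\frac{\sigma^2}{\mu^4}.
\end{equation}

For (ii), a law in $\cP(c,\kappa)$ has $\mu\le\kappa c=b/2$. It also has $r\le\kappa$, because $b\ge c$. Therefore $\theta\le1$ and $D\le2\sqrt{r(2r-1)}\le3r-1$. Consequently,
\[
\theta(2r-1)+(1-\theta)D\le2r-1+\frac r\kappa(\kappa-r)\le2\kappa-1,
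\qquad 2r-1+D\le5\kappa-2\le3(2\kappa-1).
\]
Insert these bounds in \eqref{eqn:general} and use $(1+3/k)(1+9/k)\le(1+6/k)^2$.

For (iii), we have $\theta=r\to1$ and $D\to\sqrt2$ as $b\to\infty$, so the claim follows from \eqref{eqn:general}.

For (iv), the first block of the second stage is accepted with probability at least $k^2/(k^2+1)$. We may therefore compute $\whbeta_k$ and $s_k$ from that block, that is, from the first $\tau$ terms of an iid sequence $(Z_i,N_i,\Delta_i)$. Then $\tau/k^2\to b/m$ almost surely. By \eqref{eqn:Theta}, $\widehat\gamma\to\gamma_0:=1/(\kappa m)$ in probability. Put
\[
X_i=1-N_i-\gamma_0\Delta_i-\beta W_i .
\]
Both $X_i$ and $\Delta_i$ are centered and square integrable, and
\[
S(\whbeta_k-\beta)=\sum_{i\le\tau}X_i-(\widehat\gamma-\gamma_0)\sum_{i\le\tau}\Delta_i .
\]
Anscombe's theorem \citep{Gut09} states that the central limit theorem for iid sums remains valid for a random number of terms that is asymptotic, in probability, to a deterministic sequence tending to infinity. Applied to both sums, it shows that $S(\whbeta_k-\beta)/\sqrt\tau$ is asymptotically normal with mean zero and variance $\ee X_1^2$. In particular, $\whbeta_k\to\beta$ in probability. By the law of large numbers,
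\[
\frac{S^2s_k^2}\tau=\frac1\tau\sum_{i\le\tau}\bigl(X_i-(\widehat\gamma-\gamma_0)\Delta_i-(\whbeta_k-\beta)W_i\bigr)^2\to\ee X_1^2
\]
in probability. It remains to check that $\ee X_1^2>0$. On $\{Z_1\le b\}$ we have $X_1=1-\beta Z_1$. If $X_1$ vanished almost surely, then $Z_1=\mu$ on that event and $Z_1>b\ge\mu$ off it. This would force $Z_1=\mu$ almost surely, contrary to $\sigma^2>0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound and the last assertion follow from Theorem~\ref{thm:impl}(i) and (ii) by letting $k\to\infty$.

Let $\kappa>1$. Each law in Theorem~\ref{thm:lower} has $\ee\min(Z,c)=(1-p)\mu_0+pc\ge\mu_0$ and $\ee Z\le\kappa\mu_0$. It therefore belongs to $\cP(c,\kappa)$, and the lower bound follows.

Finally, suppose that a procedure has factor $F$ on $\cP(c,1)$. Take $P_0=\delta_{c/2}$, $x=c$ and $I=[1/3,2/3]$. Under $P_0$ we have $\sigma_0=0$ and $\ee_0T>0$, so $\whbeta=2/c$ almost surely. Hence $d(p)=(2/c-\beta_p)(1-\pi(p))>0$ on $I$. The first bound of Lemma~\ref{lem:info} equals $\sigma_p^2\beta_p^4$, so $F\ge1$.\qed

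\end{document}
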